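# NECESSARY AND SUFFICIENT CONDITIONS FOR ASYMPTOTIC NORMALITY OF THE DELETED ERROR ESTIMATE IN *K*-NN DISCRIMINATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $L_n^{(k)}$ be the conditional error probability of the $k$-nearest neighbor rule in $R^d$, with distance ties broken by indices, and let $\hat R_{nk}$ be its deleted estimate. Assume only that there is no unregular atom in the sense of Sun; every nonatomic distribution qualifies. We show that the standardized $\hat R_{nk}$ is within Kolmogorov distance $C(k/\sigma)^c$ of the normal law, where $\sigma$ is the standard deviation of $n\hat R_{nk}$ and $C,c>0$ depend on $d$ alone. Analogous bounds, with $k+\log n$ in place of $k$, hold for $L_n^{(k)}$ and $\hat R_{nk}-L_n^{(k)}$.

Two criteria follow. For fixed $k$, $\hat R_{nk}$ is asymptotically normal if and only if there is no unregular atom and $\sigma\to\infty$. For two classes, $\hat R_{nk}-L_n^{(k)}$ is asymptotically normal under every distribution with positive Bayes risk and no unregular atom if and only if $k=o(\sqrt n)$.

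---

Consider a random pair $(X,\theta)$ in $R^d\times\{1,\dots,s\}$ and a sample $Z^n$ of $n$ independent copies $(X_j,\theta_j)$. Write $\mu$ for the law of $X$, $P_i(x)\triangleq P(\theta=i\mid X=x)$, and $R^*\triangleq 1-E\max_iP_i(X)$ for the Bayes risk.

The $k$-nearest neighbor decision $\theta_n^{(k)}$ is the most frequent label among the $k$ observations closest to $X$ in Euclidean distance. Of two equidistant observations, the one with the smaller index counts as closer. Voting ties are resolved uniformly at random, independently for different decisions. Let $\theta_{nj}^{(k)}$ be the decision at $X_j$ made from the other $n-1$ observations. For $1\le k<n$ put

$$L_n^{(k)}\triangleq P(\theta_n^{(k)}\ne\theta\mid Z^n),\qquad \hat R_{nk}\triangleq\frac1n\sum_{j=1}^nI_{(\theta_j\ne\theta_{nj}^{(k)})}.$$

The law of large numbers for $\hat R_{nk}$ was obtained by Bai [2] for nonatomic $\mu$ and settled in general by Sun [1], by means of the following notion.

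**Definition 1** (Sun). *An atom $x$ of $\mu$ is regular if the conditional law of $\theta$ given $X=x$ is uniform on some set of labels, whose size is denoted by $g(x)$. Otherwise it is unregular.*

**Theorem** (Sun). *For fixed $k$, $\hat R_{nk}$ converges in probability to a constant exactly when there is no unregular atom. In that case the probability of any fixed deviation from the limit is exponentially small in $n$.*

This leaves open the distributions of $\hat R_{nk}$, of $L_n^{(k)}$, and of the error made in using one for the other. Sun points out that the exact distribution of $L_n^{(k)}$ cannot be obtained when that of $(X,\theta)$ is unknown. We shall see that under his condition all three are nearly normal, unless their fluctuations are as small as a few neighborhoods could produce.

Moment and tail bounds for the deleted estimate are given in [3, 4]. The central limit theorems of [5, 6, 7] for nearest neighbor functionals assume regularity of $\mu$. The theorem of [8] for cross-validation assumes enough stability to make the estimation error asymptotically linear.

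The closest earlier result is Chatterjee's [9], which requires only that $\|X_1-X_2\|$ have a continuous law. For a sum of $n$ bounded scores with standard deviation $\sigma$, his bound is of order $k^4n^{1/2}\sigma^{-2}+k^3n\sigma^{-3}$, up to arbitrarily small powers of $n$. It therefore needs $\sigma\gg n^{1/3}$ for fixed $k$, and $k\ll n^{1/8}$ when $\sigma^2$ is of order $n$. We replace these requirements by $\sigma\to\infty$ and $k=o(\sqrt n)$, neither of which can be weakened. Divergence of the variance is known to be the right condition in the infinite urn scheme [10].

For a random variable $W$, let $\sigma(W)$ be its standard deviation and

$$\Delta(W)\triangleq\sup_x\Big|P\Big(\frac{W-EW}{\sigma(W)}\le x\Big)-\Phi(x)\Big|,$$

with $\Delta(W)=1$ if $W$ is constant. We call $W_n$ *asymptotically normal* if $\Delta(W_n)\to0$. The letters $C$ and $c$ stand for positive constants that depend only on $d$ and may change from line to line. Our main results are the following.

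**Theorem 1.** *Suppose there is no unregular atom. For all $1\le k<n$ and all real $\alpha,\beta$, not both zero, the variable $W=n(\alpha\hat R_{nk}+\beta L_n^{(k)})$ satisfies*

$$\Delta(W)\le C\left(\frac{|\alpha|k+|\beta|(k+\log n)}{\sigma(W)}\right)^{c}.$$

**Theorem 2.** *Fix $k$ and any distribution of $(X,\theta)$. Then $\hat R_{nk}$ is asymptotically normal if and only if*

(i) *there is no unregular atom, and*

(ii) $\sigma(n\hat R_{nk})\to\infty$.

*If $R^*>0$, then* (i) *implies* (ii), *so that* (i) *alone is necessary and sufficient.*

**Theorem 3.** *Let $s=2$.*

(a) *If $R^*>0$ and there is no unregular atom, then for all $1\le k<n$*

$$\Delta(\hat R_{nk}-L_n^{(k)})\le C\left(\frac{k+\log n}{\sqrt{nR^*}}\right)^c.$$

(b) *Let $1\le k_n<n$. The sequence $\hat R_{nk_n}-L_n^{(k_n)}$ is asymptotically normal for every distribution as in* (a) *if and only if $k_n/\sqrt n\to0$.*

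The exponent $c$ that we obtain is small, and we do not claim that it is optimal.

The difficulty is that $\sigma(W)$ may be far smaller than the variances of the local terms would suggest, while $\mu$ may have structure on arbitrarily many scales. Both problems are handled by a general theorem.

A *cube* $Q\subset\mathbb Z^d$ of side $\ell$ is a product of $d$ intervals of $\ell$ consecutive integers. The concentric cubes of sides $3\ell$ and $5\ell$ are denoted by $3Q$ and $5Q$. Distances in $\mathbb Z^d$ are taken in the maximum norm. The functions $F$ below are bounded, measurable, and depend on finitely many coordinates of $\xi=(\xi_v)_{v\in\mathbb Z^d}$.

**Definition 2.** *Let $[F]$ be the least $b$ with these two properties:*

(D1) *altering one coordinate changes $F$ by at most $b$;*

(D2) *for every cube $Q$, $|F(\xi)-F(\xi')-F(\xi'')+F(\xi''')|\le b$ whenever $\xi'$ is an alteration of $\xi$ inside $Q$, $\xi''$ is an alteration outside $3Q$, and $\xi'''$ results from making both alterations.*

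**Theorem 4.** *The inequality $\Delta(F)\le C([F]/\sigma(F))^c$ holds for nonconstant $F$ in each of the following cases.*

(a) *The $\xi_v$ are independent.*

(b) *Each of $n$ iid observations is assigned, by a fixed measurable map, to one of finitely many sites of $\mathbb Z^d$, every site having probability at most $n^{-4}$, and $\xi_v$ is the unordered collection of observations at $v$. Here $F$ is defined, and $[F]$ is computed, on collections of all finite sizes.*

The proof adapts several known ideas. The stopping argument in Lemma 1 descends from Hoffmann-Jørgensen's inequality [11], and an induction on dimension through hyperplane cuts occurs in Tsirelson's work on splittable fields [12]. Lemma 2 is a separator argument of the kind found in [13], applied here to the Hoeffding decomposition. Lemma 3 is a variant of Stone's cone lemma [14, Chapter 5]. Conditioning a Poisson sample by Fourier inversion is classical [15].

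We first fix notation for independent $\xi_v$. For $S\subset\mathbb Z^d$ let $E_SF\triangleq E(F\mid\xi_S)$, computed by integrating over the other coordinates, and let $D_S\triangleq I-E_{S^c}$. In the orthogonal Hoeffding decomposition $F=\sum_AF_A$, the operator $E_S$ keeps the components with $A\subset S$, and $D_S$ keeps those for which $A$ meets $S$. The seminorm $[\,\cdot\,]$ does not increase when coordinates are fixed or integrated out, and

$$\|D_{\{v\}}F\|_\infty\le[F],\qquad \|D_QD_SF\|_\infty\le[F]\quad\text{if }S\cap3Q=\emptyset. \tag{1}$$

Call a projection $\Pi$ *elementary* if it keeps the components whose index $A$ satisfies a given Boolean combination of at most $C$ conditions of the form "$A$ meets $S$". Such a $\Pi$ is a signed sum of at most $C$ operators $E_S$. Hence it multiplies $\|\cdot\|_\infty$ and $[\,\cdot\,]$ by at most $C$. If, moreover, every $A$ that is kept meets both $S_i$ and $S_i'$ for some $i\le C$, then sorting by the first such $i$ gives

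$$\|\Pi F\|_\infty\le C\max_i\|D_{S_i}D_{S_i'}F\|_\infty. \tag{2}$$

We shall also use the following consequence of Chebyshev's inequality:

$$\sigma(W-W')\le\eta\,\sigma(W')\quad\Longrightarrow\quad\Delta(W)\le\Delta(W')+C\eta^{2/3}. \tag{3}$$

**Lemma 1.** *Let the $\xi_v$ be independent, $EF=0$ and $EF^2=\sigma^2$. Then*

$$EF^4\le C\sigma^2(\sigma^2+[F]^2).$$

*Proof of Lemma 1.* A *wall* of direction $i$ is a hyperplane $\{x_i=a\}$ with $a\in\mathbb Z+\frac12$. A set *crosses* a wall if it has points on both sides.

Let $\mathcal H$ be a family of walls with distinct directions. Let $[F]_{\mathcal H}$ be the least $b\ge[F]$ such that altering $\xi_Q$ changes $F$ by at most $b$ whenever $3Q$ fails to cross some wall of $\mathcal H$. This seminorm, too, does not increase when coordinates are fixed or integrated out. If all components of $G$ cross a wall $H$ with sides $S$ and $S^c$, then $G=D_SG=D_{S^c}G$, and (D2) gives

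$$[G]_{\mathcal H\cup\{H\}}\le[G]_{\mathcal H}. \tag{4}$$

We prove the inequality with $b=[F]_{\mathcal H}$ in place of $[F]$, by downward induction on $\#\mathcal H$. The lemma is the case $\mathcal H=\emptyset$. Call the directions in $\mathcal H$ *old* and the others *new*. The induction hypothesis is invoked only after adding a wall of new direction, so the argument also proves the initial case $\#\mathcal H=d$. Together with $\|G\|_2\le\|G\|_1^{1/3}\|G\|_4^{2/3}$, the hypothesis gives, for every $G$ and every new wall $H$,

$$\|G\|_4\le C\big(\|G\|_1+[G]_{\mathcal H\cup\{H\}}\big). \tag{5}$$

Translate so that the old walls are $\{x_i=\frac12\}$. The *triadic* cubes are the sets $\mathbb Z^d\cap3^m(z+[-\frac12,\frac12]^d)$, where $m\ge0$ and $z\in\mathbb Z^d$. Each one with $m\ge1$ has $3^d$ children. For a triadic $Q$, let $\bar Q$ be the slab obtained by extending $Q$ indefinitely in all old directions, and put

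$$Y_Q\triangleq E\big(|D_QF|\;\big|\;\xi_Q\big).$$

*The old directions.* We claim that

$$\|D_QD_{\bar Q\setminus Q}F\|_\infty\le Cb. \tag{6}$$

If $Q$ has side $\ell\le9$, this follows from (D1). Otherwise cover $Q$ by at most $C$ cubes $Q'$ of side $\lfloor\ell/10\rfloor$, and choose $v\in Q'\cap Q$. All of $3Q'$ lies within distance $\ell/5$ of $v$. If $|v_i|>\ell/4$ for some old $i$, then $3Q'$ does not cross the corresponding old wall. If not, $Q$ is centered at $0$ in every old direction. Each site of $\bar Q\setminus Q$ then has an old coordinate of modulus greater than $\ell/2$, so $3Q'$ misses $\bar Q\setminus Q$. In both cases $\|D_{Q'}D_{\bar Q\setminus Q}F\|_\infty\le2b$, and (2) yields (6).

*The boundary of a cube.* Next we show that

$$E\big((D_QF)^4\mid\xi_Q\big)\le C(Y_Q+b)^4. \tag{7}$$

Write $\bar Q=S_1\cap\dots\cap S_r$, where the $S_i$ are half-spaces bounded by new walls and $r\le2d$. Then

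$$D_QF=E_QD_QF+E_{\bar Q}D_QD_{\bar Q\setminus Q}F+\sum_{i=1}^rG_i,\qquad G_i\triangleq D_{S_i^c}E_{S_1\cap\dots\cap S_{i-1}}D_QF.$$

The first term is at most $Y_Q$ in modulus, and the second is at most $Cb$ by (6). Only coordinates outside $Q$ are integrated in passing from $D_QF$ to $G_i$, so $E(|G_i|\mid\xi_Q)\le2Y_Q$. All components of $G_i$ cross the wall $H_i$ bounding $S_i$. Hence $[G_i]_{\mathcal H\cup\{H_i\}}\le Cb$ by (4), and this remains true after $\xi_Q$ is fixed. Applying (5) conditionally gives (7).

*The interior of a cube.* Suppose $Q$ has children. The components of $D_QF$ that meet a child $Q'$ and no other child sum to $E_{Q'\cup Q^c}D_{Q'}F$. Given $\xi_Q$, the mean modulus of this function is at most $Y_{Q'}$.

The components that meet at least two children are of three kinds.

- Those with $A\not\subset3Q$ have sum at most $Cb$ in modulus, by (1) and (2).
- Those with $A\subset3Q$ that cross no new wall between children of $Q$ meet both $Q'$ and $\bar{Q'}\setminus Q'$ for some child $Q'$. Their sum is at most $Cb$ in modulus, by (6) and (2).
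- The rest are sorted by the first such new wall that they cross. This gives at most $2d$ functions $W_{Q,i}$.

Therefore

$$Y_Q\le\sum_{Q'\text{ child of }Q}Y_{Q'}+Cb+\sum_iE\big(|W_{Q,i}|\mid\xi_Q\big). \tag{8}$$

A given $F_A$ occurs in at most $C$ of the functions $W_{Q,i}$. Indeed, suppose it occurs for a cube $Q$ of side $3^m$. Then $3^{m-1}>\operatorname{diam}(A)/9$, and $A$ crosses a wall that bounds triadic cubes of side $3^{m-1}$ but none of side $3^m$. Such a wall determines $m$. The walls bounding triadic cubes of side greater than $\operatorname{diam}(A)/9$ are spaced more than $\operatorname{diam}(A)/9$ apart, so $A$ crosses at most $9d$ of them. For each $m$, at most $3^d$ cubes satisfy $A\subset3Q$.

It follows that $\sum_{Q,i}EW_{Q,i}^2\le C\sigma^2$. Each $W_{Q,i}$ is an elementary projection of $F$, so (4) and the induction hypothesis give

$$\sum_{Q,i}EW_{Q,i}^4\le C\sigma^2(\sigma^2+b^2). \tag{9}$$

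*Stopping.* Assume $\sigma>0$ and put $t\triangleq6(\sigma+b)$. Fix a triadic cube $Q_0$ containing all relevant sites, so that $Y_{Q_0}=|F|$. For triadic $Q\subset Q_0$, let $J_Q$ be the indicator of the event that $Y_Q>t$ while $Y_{Q'}\le t$ for all triadic $Q'\subsetneq Q$. By (1), $J_Q=0$ for single sites. Put $N\triangleq\sum_QJ_Q$. Then $|F|>t$ implies $N\ge1$.

Each $J_Q$ is a function of $\xi_Q$. These indicators are independent for disjoint cubes and have product zero for strictly nested cubes. Thus $EN^2\le EN+(EN)^2$. Since $Y_Q\le E(|F|\mid\xi_Q)+\sigma$, we obtain

$$(t-\sigma)EN\le E(|F|N)\le\sigma\big(\sqrt{EN}+EN\big),\qquad\text{so}\qquad EN\le\frac{\sigma^2}{16(\sigma+b)^2}.$$

Now $F=E_{Q^c}F+D_QF$. The first term is independent of $J_Q$ and has fourth moment at most $EF^4$. By (7) and (8),

$$\begin{aligned}
EF^4&\le t^2\sigma^2+\sum_QE(F^4J_Q)\\
&\le t^2\sigma^2+8\,EN\cdot EF^4+C\sum_QE\big((Y_Q+b)^4J_Q\big)\\
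&\le t^2\sigma^2+\tfrac12EF^4+Ct^4EN+C\sum_{Q,i}EW_{Q,i}^4.
\end{aligned}$$

The bound on $EN$ and (9) complete the induction. ∎

**Lemma 2.** *Let the $\xi_v$ be independent, $EF=0$, $EF^2=1$, and $[F]^2\le\varepsilon^{d+2}$ with $0<\varepsilon\le1$. Let $p$ be a finitely supported measure on $\mathbb Z^d$ with total mass at most $1$ and atoms at most $\varepsilon$. Then $\mathbb Z^d$ has a partition into at most $3/\varepsilon$ sets $S_j$ such that the independent variables $M_j\triangleq E_{S_j}F$ satisfy*

$$EM_j^2+p(S_j)\le C\varepsilon,\qquad E\Big(F-\sum_jM_j\Big)^2\le C\varepsilon,\qquad\sum_jE|M_j|^3\le C\sqrt\varepsilon.$$

*Proof of Lemma 2.* Give each nonempty $A$ the weight $EF_A^2$ and place this weight at one site of $A$. Adding $p$, we get a measure $\nu$ of mass at most $2$. By (1), its atoms are at most $2\varepsilon$.

We remove the sets $S_j$ one at a time. Let $\Omega$ be what remains. If $\nu(\Omega)\le\varepsilon$, take $\Omega$ as the last set. Otherwise choose a cube $Q$ of least side $\ell$ with $\nu(Q\cap\Omega)\ge\varepsilon$. Covering $5Q$ by cubes of side $\ell-1$, or by sites if $\ell=1$, shows that $\nu(5Q\cap\Omega)\le C\varepsilon$. We shall remove

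$$S\triangleq\{v\in\Omega:\operatorname{dist}(v,Q)\le r\}\subset3Q$$

for a suitable $r\in\{0,\dots,\ell-1\}$. Say that $A\subset\Omega$ is *cut* if it meets both $S$ and $\Omega\setminus S$.

A cut set of diameter at most $\varepsilon\ell$ lies in $5Q\cap\Omega$ and is cut for at most $\varepsilon\ell$ values of $r$. For some $r$, the cut sets of this kind therefore weigh at most $C\varepsilon^2$.

For the larger sets, cover $3Q$ by at most $C\varepsilon^{-d}$ cubes $Q'$ of side $\max(1,\lfloor\varepsilon\ell/3\rfloor)$. A cut set of diameter greater than $\varepsilon\ell$ meets some $Q'$. Either $Q'$ is a single site, or the set also meets the complement of $3Q'$. By (1), these sets weigh at most $C\varepsilon^{-d}[F]^2\le C\varepsilon^2$.

There are at most $2/\varepsilon$ removals, so the sets $A$ contained in no $S_j$ weigh at most $C\varepsilon$. This is the second assertion. The first holds because $EM_j^2+p(S_j)\le\nu(S_j)$. Finally, Lemma 1 gives

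$$E|M_j|^3\le(EM_j^2\,EM_j^4)^{1/2}\le C\sqrt\varepsilon\,EM_j^2,$$

and summing over $j$ gives the third. ∎

**Lemma 3.** *Let $\nu$ be a finite measure on $R^d$, $o\in R^d$, $\rho>0$ and $\Lambda\ge1$. Suppose that for every $x$ in a Borel set $K$, the open ball with center $x$ and radius $\max(\rho,\|x-o\|-\Lambda\rho)$ has measure at most $m$. Then $\nu(K)\le C\Lambda^dm$.*

*Proof of Lemma 3.* Take $o=0$. Divide $\{\|x\|\le4\Lambda\rho\}$ into at most $C\Lambda^d$ pieces of diameter less than $\rho$. Every piece meeting $K$ has measure at most $m$.

Cover the rest of the space by $C$ cones, within each of which $\langle x,y\rangle\ge\frac34\|x\|\|y\|$. For $x,y$ in one cone with $4\Lambda\rho<\|y\|\le\|x\|$,

$$\|x-y\|\le\|x\|-\|y\|/4<\|x\|-\Lambda\rho.$$

So for each $x\in K$ in the cone, the set of these $y$ has measure at most $m$. Taking the supremum over such $x$ completes the proof. ∎

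*Proof of Theorem 4.* Put $b\triangleq[F]$ and $\sigma\triangleq\sigma(F)$. We may assume that $b/\sigma$ is smaller than any prescribed constant depending on $d$.

**Step 1. Case (a).** Normalize so that $EF=0$ and $\sigma=1$. Apply Lemma 2 with $p=0$ and $\varepsilon=b^{2/(d+2)}$. The Berry–Esseen theorem for $\sum_jM_j$ and (3) give $\Delta(F)\le C\varepsilon^{1/3}$.

**Step 2. Comparison with a Poisson sample.** In case (b), the Efron–Stein inequality gives $\sigma^2\le2nb^2$, so $n$ is large. Let $p$ be the law of the site of one observation.

Replace the sample size by a Poisson variable $N$ of mean $n$, which makes the $\xi_v$ independent. For the rest of this proof, $E$, $\|\cdot\|_r$ and the projections refer to the Poisson sample, while $E^{(n)}$ and $\|\cdot\|_{r,n}$ refer to the sample of size $n$. We claim that for every $G$

$$\|G\|_{r,n}\le C(\|G\|_r+[G]),\qquad r=2,4. \tag{10}$$

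Write $N(S)$ for the number of observations in $S$. The law of $\xi_{S^c}$ for the fixed sample size has, relative to its Poisson law, the density

$$\frac{P(N(S)=n-l)}{P(N=n)}\bigg|_{l=N(S^c)}\le\frac C{\sqrt{p(S)}}.$$

Take a cube $Q$ of least side with $p(Q)\ge6^{-d}/2$. Its side is at least $2$, so minimality gives $p(3Q)\le\frac12$. In the identity

$$G=E_{Q^c}G+E_{3Q}G-E_{3Q\setminus Q}G+D_QD_{(3Q)^c}G,$$

the density bound applies to the first three terms and (1) applies to the last. This proves (10).

We next remove the part of $F$ that is correlated with $N$. We use the Mecke formula and the Poincaré inequality [16] in the forms

$$\operatorname{Cov}(G,N)=nE\,\partial G,\qquad \operatorname{Var}G\le nE(\partial G)^2,$$

where $\partial G$ is the change caused by adding one independent observation. Let $N'$ be the number of occupied sites. Then $[N']\le1$, $\operatorname{Cov}(N',N)\ge n/2$ and $|\operatorname{Cov}(F,N)|\le nb$. Hence there is an $a$ with $|a|\le2b$ such that

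$$G\triangleq F-aN'-E(F-aN')$$

is uncorrelated with $N$. Also $[G]\le3b$.

In the sample of size $n$, two observations share a site with probability at most $n^{-2}$, so

$$\|a(N'-n)\|_{2,n}\le2b. \tag{11}$$

By (10), $\sigma\le C(\|G\|_2+b)$, and thus $\|G\|_2\ge c\sigma$. Rescale so that $\|G\|_2=1$. Then $b$ is small, and it suffices to prove $\Delta(F)\le Cb^c$.

**Step 3. Conditioning on the sample size.** Put $\varepsilon\triangleq(3b)^{2/(d+2)}$ and $\rho\triangleq\varepsilon^{1/10}$. The Poincaré inequality gives $9nb^2\ge1$, so $\varepsilon\ge n^{-1/3}$. Apply Lemma 2 to $G$ and $p$. The number of sets obtained is between $c/\varepsilon$ and $3/\varepsilon$.

Let $S$ be the union of the $\lceil\rho/\varepsilon\rceil$ sets of largest $p$-measure, so that $p(S)\ge\rho/3$. Let $\Sigma$ be the sum of the $M_j$ over the other sets. We have $\|G-\Sigma\|_2\le C\sqrt\rho$ and $[G-\Sigma]\le Cb/\varepsilon\le C\sqrt\rho$. By (10),

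$$\|G-\Sigma\|_{2,n}\le C\sqrt\rho. \tag{12}$$

Let $\varphi(t,u)$ be the characteristic function of the vector $(\Sigma,(N-n)/\sqrt n)$ under the Poisson law. Its covariance matrix is $I+O(\sqrt\rho)$. The vector is a sum of independent centered vectors, one for each $S_j$. Their third absolute moments total at most

$$C\sqrt\varepsilon+C\sum_j\big(p(S_j)^{3/2}+p(S_j)n^{-1/2}\big)\le C\rho^5.$$

Replacing these vectors one at a time by Gaussian vectors with the same covariances gives

$$\big|\varphi(t,u)-e^{-(t^2+u^2)/2}\big|\le C\rho^5(|t|^3+|u|^3)+C\sqrt\rho\,e^{-(t^2+u^2)/4}.$$

Since $\Sigma$ does not involve $\xi_S$, for $|u|\le\pi\sqrt n$ we also have

$$|\varphi(t,u)|\le|Ee^{iuN(S)/\sqrt n}|\le e^{-c\rho u^2}.$$

Use the first bound for $|u|\le1/\rho$ and the second for larger $|u|$. Fourier inversion in $N$ then yields, for $|t|\le1/\rho$,

$$E^{(n)}e^{it\Sigma}=\frac{\int_{|u|\le\pi\sqrt n}\varphi(t,u)\,du}{\int_{|u|\le\pi\sqrt n}\varphi(0,u)\,du}=e^{-t^2/2}+O(\sqrt\rho).$$

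Lemma 1 and (10) give $\|G\|_{4,n}\le C$. Together with (12), this shows that

$$\big|E^{(n)}e^{itG}-e^{-t^2/2}\big|\le C\min\big(|t|,\sqrt\rho\,(1+|t|)\big),\qquad|t|\le1/\rho.$$

Apply Esseen's smoothing inequality on $|t|\le\rho^{-1/4}$. For the fixed sample size, the distribution function of $G$ is then within $C\rho^{1/4}$ of $\Phi$. Truncating at $\rho^{-1/16}$ and using the fourth moment, we find that its mean and variance are within $C\rho^{1/8}$ of $0$ and $1$. By (11) and (3), $\Delta(F)\le C\rho^{1/8}$. ∎

*Proof of Theorem 1.* Put $q\triangleq80(k+\log n)/n$. If $q\ge1$, then $n\le Ck$ and the assertion is trivial. Assume $q<1$.

**Step 1. Removing the effect of regular atoms.** Attach independent uniform variables $U_j,V_j$ to each observation. Break distance ties by the smaller $U_j$, and break voting ties with the $V$-mark of the point being classified. Sorting by the $U_j$ shows that the joint law of $(\hat R_{nk},L_n^{(k)})$ is unchanged.

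Attach also a mark $e_j$ which, given everything else, is Bernoulli with mean $1-1/g(X_j)$. Here $g=1$ off the atoms. Let $\lambda$ be the law of a marked observation $z$, whose location is written $x$. Let $f(z;\omega)$ be the indicator that a collection $\omega$ misclassifies $z$, with $f=0$ if $\omega$ has fewer than $k$ points.

Call an observation *active* if it is among the first $k+1$ at its location in the order of the $U$-marks, and *passive* otherwise. Only active observations ever vote. Almost surely a passive observation lies at an atom $x$, and the decision for it is one of the $g(x)$ equally likely labels.

Condition on all $X_j,U_j$ and on the marks of the active observations. The errors of the passive observations are then independent Bernoulli variables with means $1-1/g(X_j)$. We may therefore replace these errors by the $e_j$ without changing the joint law. With $\omega^a$ denoting the set of active observations, we now have

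$$n\hat R_{nk}=\sum_je_j+\sum_{z\in\omega^a}\big(f(z;\omega^a\setminus z)-e(z)\big),\qquad L_n^{(k)}=\int f(z;\omega^a)\,d\lambda. \tag{13}$$

**Step 2. Passing to the lattice.** Divide $R^d$ into *cells* $h(y+[0,1)^d)$, $y\in\mathbb Z^d$. Associate with cell $y$ the $M^d$ sites $My+\{0,\dots,M-1\}^d$. By one further independent mark, assign each observation to a uniformly chosen site of its cell. Observations outside a large bounded union of cells are called *remote* and are assigned to the sites of cell $0$ instead.

For any finite collection $\omega$, form $\omega^*$ by discarding first the remote points, then all points of any cell that contains two distinct locations, and then the passive points. Thus $\omega^*$ is determined cell by cell and has at most $k+1$ points in each cell.

Call an atom *heavy* if its mass is at least $q$, and let $\lambda'$ be $\lambda$ with the heavy atoms removed. Choose $h$ so small, and the bounded region and $M$ so large, that:

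- every site has probability at most $n^{-4}$;
- every ball of radius $h$ has $\lambda'$-measure at most $2q$;
- outside an event of probability $n^{-10}$, the sample has $\omega^*=\omega^a$ and no two observations share a site.

Let $r(x)$ be the least radius of a closed ball about $x$ with $\mu$-measure at least $q$. The open ball of this radius has measure at most $q$. Let $\chi(x,\omega)$ indicate that the closed ball contains at least $k$ points of $\omega^*$. Define

$$F_0\triangleq\#\{\text{sites holding a point with }e=1\},$$

$$F_1\triangleq\sum_{z\in\omega^*}\big(f(z;\omega^*\setminus z)-e(z)\big),\qquad F_2\triangleq n\int f(z;\omega^*)\chi(x,\omega)\,d\lambda'.$$

By Chernoff's bound, a set of measure at least $q$ receives fewer than $k$ observations with probability at most $n^{-10}$. A heavy atom $x$ with at least $k$ observations contributes the constant $\mu\{x\}(1-1/g(x))$ to $L_n^{(k)}$. So (13) gives

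$$\sigma(n\hat R_{nk}-F_0-F_1)\le1,\qquad\sigma(nL_n^{(k)}-F_2)\le1.$$

Clearly $[F_0]\le1$. By Theorem 4(b) and (3), it remains to prove

$$[F_1]\le Ck,\qquad[F_2]\le C(k+\log n). \tag{14}$$

**Step 3. Proof of (14).** Each of $F_1,F_2$ is the integral of a score bounded by $1$ against a measure $\nu_\omega$. We attach a radius to each point $z$ and fix a number $m$ as follows.

- For $F_1$, $\nu_\omega$ is the counting measure of $\omega^*$, the radius is the larger of $h$ and the distance to the $k$th neighbor (infinite if there is none), and $m=Ck$.
- For $F_2$, $\nu_\omega=n\lambda'$, the radius is $\max(h,r(x))$, and $m=2nq$.

In both cases the open ball with this radius has $\nu_\omega$-measure at most $m$. The score is unchanged if $\omega^*$ is altered outside the closed ball.

First alter $\xi$ in a cube of side less than $4M$. The cells concerned lie within distance $Ch$ of some point $o$. Their measure is at most $Cm$ before and after the alteration. Any other point whose score changes has radius at least $\max(h,\|x-o\|-Ch)$. By Lemma 3, the integral changes by at most $Cm$. This proves (D1), and also (D2) for these small cubes.

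Now let $Q$ have side $\ell\ge4M$, and put $\rho\triangleq h\ell/(8M)$. Let $K_1$ be the union of the cells with a site in $Q$, and $K_2$ the union of those with a site outside $3Q$. Then $\operatorname{dist}(K_1,K_2)\ge4\rho$, and $K_1$ lies within distance $C\rho$ of a point $o$. Split each of the four integrals in (D2) according to whether $\operatorname{dist}(x,K_1)\le2\rho$.

On the near part, pair the configurations that differ only in $K_2$. Their measures agree on this part, and a score can differ only if its ball meets $K_2$. On the far part, pair the configurations that differ only in $K_1$. Again the measures agree, and a score can differ only if its ball meets $K_1$.

In either case, a point whose score differs has radius at least $\max(\rho,\|x-o\|-C\rho)$. Lemma 3 bounds each of the four paired differences by $Cm$. This proves (14). ∎

*Proof of Theorem 2.* Sufficiency is Theorem 1 with $\beta=0$.

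**Step 1. Necessity.** The variable $n\hat R_{nk}$ is integer valued. If its variance is bounded along a subsequence, its largest point mass stays away from zero along that subsequence. Hence (ii) is necessary.

For (i) we follow Sun's comparison of two beginnings of the sample. Let $x_0$ be an atom with $0<P_i(x_0)<P_{i'}(x_0)$. Condition the first $k+1$ observations to equal $(x_0,i)$, or else to equal $(x_0,i')$, and use the same later observations in both cases. The two events have positive probabilities that do not depend on $n$.

By Lemma 3 with small $\rho$, at most $Ck$ observations away from $x_0$ have one of their $k$ neighbors at $x_0$. The two conditional means of $\hat R_{nk}$ therefore differ by

$$\mu\{x_0\}\big(P_{i'}(x_0)-P_i(x_0)\big)+O(k/n).$$

Thus $\liminf\sigma(\hat R_{nk})>0$. The standardized variables are then uniformly bounded for large $n$ and cannot have a normal limit.

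**Step 2. (i) and $R^*>0$ imply (ii).** If some atom has $g(x)\ge2$, the conditionally independent errors of its passive observations already contribute variance of order $n$.

Otherwise there are a Borel set $K$ without atoms, with $\mu(K)>0$, and two labels, say $1$ and $2$, such that $P_1,P_2\ge\delta>0$ on $K$. Condition on the $X_j$ and on the variables used for voting ties. Then $T\triangleq n\hat R_{nk}$ is a sum of functions of $k+1$ labels each, so its Hoeffding degree in the labels is at most $k+1$. Consequently

$$\operatorname{Var}T\ge\frac1{k+1}\sum_jE\operatorname{Var}_jT, \tag{15}$$

where $\operatorname{Var}_j$ is the variance over $\theta_j$ alone.

Join each observation to its $k$ neighbors. By Lemma 3, observations in $K$ almost surely have degree at most $Ck$. For integrable $\psi$ and fixed $l$, the $l$th neighbor $X_{(l)}$ of $X$ satisfies $E|\psi(X_{(l)})-\psi(X)|\to0$ [14, Lemma 5.4]. Taking $\psi=I_K$ shows that the expected number of edges with exactly one end in $K$ is $o(n)$. Hence the expected number of $j$ whose whole graph neighborhood of radius two lies in $K$ is $(\mu(K)-o(1))n$.

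For such a $j$, all other labels in this neighborhood equal $1$ with conditional probability at least $\delta^{Ck^2}$. On that event, if $\theta_j=1$, every summand involving $\theta_j$ is zero. If $\theta_j=2$, the $j$th summand is one. Thus $\operatorname{Var}_jT\ge\delta^2$ on that event, and (15) gives $\liminf n^{-1}\operatorname{Var}T>0$. ∎

*Proof of Theorem 3.*

**Step 1. A lower bound for the variance.** We may assume $q<1$. Write $z_1,\dots,z_n$ for the observations with their $U$- and $V$-marks, $\omega$ for the sample, and $L(\omega)\triangleq\int f(z;\omega)\,d\lambda$. Put

$$\phi_j\triangleq f(z_j;\omega\setminus z_j)-L(\omega\setminus z_j).$$

For each $z$, at most $k$ single deletions change $f(z;\omega)$. Hence $n(\hat R_{nk}-L_n^{(k)})$ differs from $\sum_j\phi_j$ by at most $k$. With two classes, every rule has error probability in $[R^*,1-R^*]$. So $E\phi_j=0$ and $E\phi_j^2\ge R^*/2$.

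We expand the cross terms as in [3]. Let $\omega_0=\omega\setminus\{z_1,z_2\}$ and

$$d_1\triangleq f(z_1;\omega_0\cup z_2)-f(z_1;\omega_0),$$

and define $d_2$ symmetrically. Let $I_j$ denote integration over $z_j$. Then

$$E\phi_1\phi_2=E\big[d_2\,(1-I_1)(1-I_2)d_1\big]=Ed_1d_2-2E(d_2\,I_2d_1)+E(I_1I_2d_1)^2.$$

Adding a point can move the vote only toward that point's label. Thus $d_1,d_2\le0$ when $\theta_1=\theta_2$, and $d_1,d_2\ge0$ otherwise. In both cases $d_1d_2\ge0$.

Further, $|I_2d_1|$ is at most the conditional probability that $z_2$ precedes the $k$th neighbor of $z_1$ in $\omega_0$. This probability is distributed as the $k$th smallest of $n-2$ uniform variables, so it exceeds $q$ with probability at most $n^{-5}$. Also $P(d_2\ne0)\le k/(n-1)$. Therefore

$$\operatorname{Var}\sum_j\phi_j\ge nR^*/2-C(k+\log n)^2.$$

Theorem 1 now gives (a), and with it the sufficiency in (b).

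**Step 2. Necessity of $k_n=o(\sqrt n)$.** Suppose $k=k_n\ge\delta\sqrt n$ along a subsequence. Take $\mu$ purely atomic, and let $\theta$ be a fair sign independent of $X$. All atoms are regular, and $R^*=L_n^{(k)}=\frac12$.

Consider an atom with at least $k+1$ observations. Let $Y$ be the number of errors among its first $k+1$ observations, minus its mean $(k+1)/2$, and let $\Sigma$ be the sum of their signs. If $|\Sigma|\ge2$, exactly the minority is misclassified, and $Y=-|\Sigma|/2$. If $\Sigma=0$, all are misclassified. If $|\Sigma|=1$, the minority is misclassified and each of the others meets a voting tie. Since $P(|\Sigma|\le1)$ is of order $k^{-1/2}$,

$$P(Y\ge k/4)\ge ck^{-1/2},\qquad ck^{3/2}\le EY^2\le Ck^{3/2}. \tag{16}$$

Suppose the sample falls on $J$ atoms, each receiving at least $k+1$ observations. Given the $X_j$, the variable $n(\hat R_{nk}-\frac12)$ is then distributed as

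$$Y_1+\dots+Y_J+B, \tag{17}$$

where the $Y_a$ are copies of $Y$, $B$ is a sum of $n-J(k+1)$ centered fair Bernoulli variables, and all summands are independent.

If $k_n\ge n^{3/4}$ infinitely often, take a single atom. Along these $n$, the variable (17) is $O(\sqrt n)$ in probability, while its variance is at least $cn^{9/8}$. After standardization it tends to zero in probability.

Otherwise choose $n_1<n_2<\cdots$ with $\delta\sqrt n\le k_n\le n^{3/4}$ at each $n=n_i$. At stage $i$, with $n=n_i$, create $\lceil n/k^{3/2}\rceil$ new atoms of mass $4k/n$ each. Their total mass is at most $4k^{-1/2}+4n^{-1/4}$. We can therefore let $n_i$ grow so fast that:

- the masses of all stages sum to at most $\frac12$, the remaining mass being put on one further atom;
- at $n=n_i$, the earlier atoms number at most $\sqrt k$ and each has mass at least $4k/n$;
- the atoms created after stage $i$ have total mass at most $n_i^{-10}$.

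At $n=n_i$, the representation (17) holds outside an event of probability $O(n^{-9})$. This event is negligible both for the distribution and for the variance. Here $J\to\infty$, $J\ge n/k^{3/2}$ and $J=O(\sqrt k)$.

By (16), the variance $\sigma^2$ of (17) is of order $Jk^{3/2}=O(k^2)$, and no single summand carries more than a fraction $O(1/J)$ of it. However,

$$\sum_{a\le J}E\big(Y_a^2I_{(|Y_a|\ge k/4)}\big)\ge cJk^{3/2}\ge c\sigma^2.$$

Since $k/\sigma$ stays away from zero, Lindeberg's condition fails. By Feller's converse to the central limit theorem, (17) is not asymptotically normal. ∎

**Remark 1.** The term $\log n$ in Theorem 1 cannot be replaced by $o(\log n)$. Let $k=1$ and $J=\lfloor\sqrt n\rfloor$, and take $J$ widely separated pairs of atoms. In each pair, one atom has label $1$ and mass $(\log J)/n$. The other atoms have label $2$ and share the remaining mass equally. Outside an event of probability at most $Je^{-c\sqrt n}$, $nL_n^{(1)}$ equals $\log J$ times the number of unobserved atoms of label $1$. All factorial moments of this number tend to $1$. Thus $\sigma(nL_n^{(1)})\sim\frac12\log n$, and the limit law is Poisson.

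**Remark 2.** When $\mu$ is nonatomic, the proof for $\hat R_{nk}$ uses nothing about voting. The bound $\Delta(T)\le C(k/\sigma(T))^c$ holds for every sum $T$, over the sample, of a fixed score bounded by $1$ that depends only on an observation and its $k$ nearest neighbors.
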